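\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Def}{Def}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\allowdisplaybreaks

\title{\bfseries Which Momentum Lets Mini-Batch Muon Balance Every Task?\\ An Exact Transition at $\beta=e^{-\eta}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{clwl} found the exact batch size above which momentum-free Muon learns two associative-memory tasks at equal rates. We study the same question for any number of tasks and any momentum coefficient $\beta$. With three or more tasks, a batch threshold need not exist: if one task is much rarer than the rest, the momentum-free margins separate linearly in time at every large batch size $B$, at a relative rate of exact order $1/(Bp_{\min})$. The exact transition lies in the momentum. For arbitrary frequencies, every $B\ge1$, and every constant step size $\eta$ below an explicit bound, the choice $\beta=e^{-\eta}$ makes all margins equal to $\eta t+O(\log t)$ almost surely. The rate $\eta$ is the largest possible, and every other $\beta$ almost surely misses it. Longer memory freezes the update in a random unbalanced direction, while shorter memory pays a persistent price for sampling noise. For two tasks we also settle the critical batch size and show that any $0<\beta<e^{-\eta}$ removes the batch threshold.
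\end{abstract}

\section{Introduction}

Muon \citep{jordan} moves a weight matrix along the polar factor of its momentum. One explanation of its success is that this normalization lets rare associations be learned as quickly as frequent ones \citep{wang,li-assoc}. Mini-batches threaten this property, because a rare task is often missing from the gradient.

\citet{clwl} made the threat precise. For two tasks and no momentum, they proved that the margins grow at different rates when $B<B_{\rm bal}=\log2/[-\log(1-p_{\min})]$ and stay close when $B>B_{\rm bal}$. For more tasks, or with momentum, their balancing estimates hold at a fixed state, on a finite horizon, or within a local approximation. This leaves the following question.

\begin{center}
\textbf{Q:} \textit{With $K$ tasks and a constant step size, which batch sizes and momentum coefficients make all margins grow at the same, optimal rate for all time?}
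\end{center}

\textbf{A batch threshold is special to two tasks.}
For every $K\ge3$ there are frequencies for which arbitrarily large batches fail to balance momentum-free Muon. Sampling noise slows the growth of the weight matrix at second order, and it slows some directions more than others.

\textbf{Matched momentum balances at every batch size.}
At the optimal rate, gradients shrink by a factor $e^{-\eta}$ per step. A gradient that is $k$ steps old therefore has relative weight $(\beta e^{\eta})^k$ in the buffer. At $\beta=e^{-\eta}$ all past batches count equally, which suggests that sampling noise averages out completely. We prove that the actual dynamics then attain the optimal rate, even at $B=1$.

\textbf{The matched value is unique.}
When $\beta e^\eta>1$, early batches dominate the buffer forever. When $\beta e^\eta<1$, recent batches keep perturbing it. In both cases the smallest margin falls behind $\eta t$ linearly.

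We make three contributions.
\begin{itemize}
\item \textbf{An exact transition for any number of tasks.} Theorem~\ref{thm:main}, the main result, holds almost surely for the discrete stochastic iteration, with arbitrary frequencies and batch size.
\item \textbf{A sharp obstruction without momentum.} Theorem~\ref{thm:free} gives upper and lower bounds of order $1/(Bp_{\min})$ on the long-run imbalance.
\item \textbf{A complete two-task classification.} Theorem~\ref{thm:two} and Corollary~\ref{cor:two} decide balance for every pair $(B,\beta)$ at small step size.
\end{itemize}

\section{Related Work}

\paragraph{Associative memory learning.}
The model and the balancing question are taken from \citet{clwl}, whose two-task theorem is the closest earlier result. It builds on the full-batch analyses of \citet{wang} and \citet{li-assoc}. \citet{kim} study storage capacity and its dependence on batch size for non-orthogonal embeddings.

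\paragraph{Implicit bias of Muon.}
Equal margins correspond to the spectral max-margin direction of our model. \citet{fan} prove spectral margin maximization for full-batch Muon with decaying steps, and \citet{gronich} treat homogeneous networks with decaying steps. For reshuffled mini-batches and decaying steps, \citet{li-bias} obtain an approximate maximum margin with fixed momentum and the exact one with variance reduction. These works cover more general data than ours. Our result gives the exact maximum margin with independent sampling, a constant step, constant momentum and no variance reduction, and it identifies the only momentum that does so at full speed.

\paragraph{Energy methods and polar perturbation.}
Adding a convex kinetic energy to the loss is the idea behind Hamiltonian descent \citep{maddison} and the Lion-$\mathcal K$ analyses of Lion and Muon \citep{lionk,muonk}. We use such an energy in a frame that moves with the margins. Its errors are summed by the logarithmic telescoping familiar from online learning \citep{hazan}. \citet{rcli} showed that the sensitivity of the polar factor to multiplicative perturbations does not depend on the singular values. Lemmas~\ref{lem:growth} and~\ref{lem:expand} are estimates in that spirit, and we prove both.

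\section{Preliminaries}

\subsection{Notation and model}

The partial polar factor $\msgn(G)$ is obtained by setting the nonzero singular values of $G$ to one. There are $K\ge2$ tasks with frequencies $p_1\ge\dots\ge p_K=p_{\min}>0$ summing to one. Embeddings are orthonormal, so we work in task coordinates, as \citet{clwl} do. For $W\in\mathbb R^{K\times K}$ let $S_{ij}=e^{W_{ij}}/\sum_ke^{W_{kj}}$ and $\mathcal L(W)=-\sum_jp_j\log S_{jj}$. The batches $Bq(t)\sim\operatorname{Multinomial}(B;p_1,\dots,p_K)$ are independent. Starting from $W_0=M_{-1}=0$, Muon iterates
\[
M_t=\beta M_{t-1}+(1-\beta)(I-S(t))\diag(q(t)),\qquad
U_t=\msgn(M_t),\qquad W_{t+1}=W_t+\eta U_t,
\]
with $\eta>0$ and $0\le\beta<1$. For $i\ne j$ put $\Delta_{ij}(X)=X_{jj}-X_{ij}$. The margins are $\Delta_{ij}(t)=\Delta_{ij}(W_t)$. Their spread and their deficit from the rate $\eta$ are
\[
\Gap(t)=\max_{i\ne j}\Delta_{ij}(t)-\min_{i\ne j}\Delta_{ij}(t),\qquad
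\Def(t)=\eta t-\min_{i\ne j}\Delta_{ij}(t).
\]
We call the growth \emph{balanced} if $\Gap(t)/t\to0$. Write $\Pi=I-\one\one^\top/K$. All margins of $\Pi$ equal one.

\subsection{Warmup: the optimal rate forces balance}

\begin{proposition}[Speed limit]\label{prop:speed}
On every trajectory, $\Def(t)=\max_{i\ne j}|\Delta_{ij}(t)-\eta t|$. In particular $0\le\Gap(t)\le2\Def(t)$. Moreover,
\begin{equation}\label{eq:square}
\sum_{t<T}\|U_t-\Pi\|_F^2\le\frac{2(K-1)}{\eta}\Def(T).
\end{equation}
\end{proposition}

Thus the smallest margin cannot grow faster than $\eta t$, and reaching this rate implies balance. The proof is in Appendix~\ref{app:tools}.

\section{The Reach of the Batch Threshold}

\subsection{Two tasks: the critical batch and short memory}

For $K=2$, Theorem~4.1 of \citet{clwl} states the following for $\beta=0$ and every $\eta>0$. If $B<B_{\rm bal}$, then $(\Delta_{21}(t),\Delta_{12}(t))/(\eta t)\to\sqrt2(p_1^B,1-p_1^B)$ almost surely. If $B>B_{\rm bal}$, then $\sup_t\E e^{a\Gap(t)}<\infty$ for some $a>0$, and growth is almost surely balanced. They leave the case of equality open.

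\begin{theorem}[Two tasks]\label{thm:two}
Let $K=2$ and let $\eta>0$ be arbitrary.

\textbf{(i) Critical batch.} If $\beta=0$ and $B=B_{\rm bal}$, then $\Gap(t)/t\to0$ almost surely, and $\Gap(t)/\sqrt t$ converges in law to $\sqrt2\,\eta\,|\mathcal N(0,1)|$.

\textbf{(ii) Short memory.} If $0<\beta<e^{-\eta}$, then for every $B\ge1$ there is $a>0$ with $\sup_t\E e^{a\Gap(t)}<\infty$, and $\Gap(t)=O(\log t)$ almost surely.
\end{theorem}

\citet[Appendix~C.5]{clwl} observed that the threshold disappears from the momentum drift when the margins are held fixed. Part~(ii) proves this for the moving margins. Theorem~\ref{thm:main}(ii) shows that an upper bound on $\beta$ is needed. Appendix~\ref{app:two} contains the proof.

\subsection{Higher rank: large batches do not suffice}

\begin{theorem}[Momentum-free imbalance]\label{thm:free}
Let $\beta=0$.

\textbf{(i) Upper bound.} For all $K\ge2$, all frequencies, all $B$ and $\eta\le1/(24K^{3/2})$,
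\[
\limsup_{t\to\infty}\frac{\Def(t)}{\eta t}\le\frac{120K^{3/2}}{Bp_{\min}}\qquad\text{a.s.}
\]

\textbf{(ii) No threshold.} For every $K\ge3$ there is $c_K>0$ such that, whenever $p_K\le c_Kp_{K-1}$, $\eta\le c_K$ and $Bp_{\min}\ge1/c_K$,
\[
\liminf_{t\to\infty}\frac{\Gap(t)}{\eta t}\ge\frac1{100K^4Bp_{\min}}\qquad\text{a.s.}
\]
\end{theorem}

Part~(i) is a global statement with error of order $1/(Bp_{\min})$. The local estimate of \citet[Proposition~4.2]{clwl} concerns a single step and has error of order $(Bp_j)^{-1/2}$. Part~(ii) shows that our order is sharp for fixed $K\ge3$, and that the two-task threshold has no direct analogue. The proof, in Appendix~\ref{app:free}, shows that $W_t$ grows more slowly along $\Pi e_K$ than its smallest margin does. This cannot happen if $W_t$ is asymptotically proportional to $\Pi$.

\section{Momentum: An Exact Transition for Any Number of Tasks}

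Define
\[
\eta_0=\frac{\min\{1,Bp_{\min}\}}{768K^{7/2}},\qquad \lambda=\log(1/\beta)\in(0,\infty].
\]

\begin{theorem}[Matched-momentum transition]\label{thm:main}
Let $K\ge2$, $B\ge1$ and the frequencies be arbitrary, and let $0<\eta\le\eta_0$.

\textbf{(i) Matched memory.} If $\beta=e^{-\eta}$, there are a random variable $\Xi$ and $a>0$ with $\E e^{a\Xi}<\infty$ such that, almost surely,
\[
|\Delta_{ij}(t)-\eta t|\le\frac{\eta}{\eta_0}\log t+\Xi\qquad\text{for all $t\ge1$ and all $i\ne j$.}
\]

\textbf{(ii) Longer memory.} If $\beta>e^{-\eta}$, then almost surely $U_t$ converges to a limit $U_\infty$, so that $\Delta_{ij}(t)/(\eta t)\to\Delta_{ij}(U_\infty)$. Almost surely these rates are not all equal, and the smallest lies in $[\lambda/\eta,1)$.

\textbf{(iii) Shorter memory.} If $0\le\beta<e^{-\eta}$, then almost surely
\[
0<\liminf_{t\to\infty}\frac{\Def(t)}{\eta t}\le\limsup_{t\to\infty}\frac{\Def(t)}{\eta t}\le\frac{\lambda-\eta}{\eta_0}.
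\]
Hence the probability that all margins grow at the optimal rate $\eta$ is one if $\beta=e^{-\eta}$ and zero otherwise.
\end{theorem}

The location of the transition does not depend on $K$, $B$ or the frequencies. It satisfies $1-\beta\approx\eta$, so it lies outside the tracking window $\eta\ll1-\beta$ of \citet{clwl}. At the transition every task has loss $e^{-\eta t+O(\log t)}$. Since $\|W_t\|_{\op}\le\eta t$, the normalized margin $\min_{i\ne j}\Delta_{ij}(t)/\|W_t\|_{\op}$ approaches its maximum value one at rate $O(\log t/t)$.

The proof, in Appendix~\ref{app:main}, follows an energy that is conserved by the matched, noiseless, continuous-time dynamics with exponential loss, once the factor $e^{-\eta t}$ is removed. Sampling and discretization raise its logarithm in proportion to the fraction of the buffer renewed at each step. These fractions telescope to $O(\log t)$. The buffer may be arbitrarily ill conditioned, so we need a stability bound for the polar map that does not involve its singular values. Lemma~\ref{lem:growth} derives one from the sign pattern of softmax gradients.

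Theorems~\ref{thm:two} and~\ref{thm:main}, together with the theorem of \citet{clwl}, cover every two-task case.

\begin{corollary}[Two-task classification]\label{cor:two}
Let $K=2$ and $\eta\le\eta_0$. Growth is almost surely balanced if $0<\beta\le e^{-\eta}$, or if $\beta=0$ and $B\ge B_{\rm bal}$. In all other cases it is almost surely unbalanced.
\end{corollary}

\section{Conclusion}

Large batches make momentum-free Muon approximately balanced, but with three or more tasks they need not make it exactly balanced. Matching the momentum to the decay of the gradient gives exact balance at the optimal rate for every batch size, and no other constant momentum attains that rate.

We do not claim that the power of $K$ in $\eta_0$ or the $\log t$ term is optimal. For $K\ge3$ and $0<\beta<e^{-\eta}$, we do not determine when the margins share a common suboptimal rate. All results concern the exact polar factor. Finite Newton--Schulz iterations with a stabilizer can change the limiting direction \citep{wu}, and they require a separate analysis.

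\clearpage
\appendix

\noindent\textbf{Guide to the appendices.}
Appendix~\ref{app:tools} collects the shared tools. Appendices~\ref{app:two}, \ref{app:free} and~\ref{app:main} prove Theorems~\ref{thm:two}, \ref{thm:free} and~\ref{thm:main}, and can be read independently of each other. Throughout, $p=p_{\min}$, and $\E_t$ denotes expectation given the batches before time $t$. For uniformly bounded variables $Y_t$ determined by the batches up to time $t$, the martingale strong law gives $\sum_{t<T}(Y_t-\E_tY_t)=o(T)$ almost surely.

\section{Pair Coordinates and Stability of the Polar Map}\label{app:tools}

\subsection{Pair coordinates and proof of Proposition~\ref{prop:speed}}

For a nonnegative vector $n=(n_{ij})_{i\ne j}$ define
\[
L(n)=\sum_{i\ne j}n_{ij}(e_j-e_i)e_j^\top,\qquad |n|=\sum_{i\ne j}n_{ij}=\tr L(n),\qquad u_{ij}(n)=\Delta_{ij}(\msgn L(n)).
\]
Since $\langle L(n),X\rangle=\sum n_{ij}\Delta_{ij}(X)$, duality of the nuclear and operator norms gives
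\begin{equation}\label{eq:dual}
\|L(n)\|_*=\langle n,u(n)\rangle\ge\langle n,u(n')\rangle\quad\text{for all }n'\ge0,\qquad \|L(n)\|_*\ge|n|.
\end{equation}
Put $g_{ij}(t)=q_j(t)S_{ij}(t)$, $\bar g_{ij}(t)=p_jS_{ij}(t)$ and $w_j(t)=1-S_{jj}(t)$. Then $M_t=(1-\beta)L(n(t))$, where
\[
n(-1)=0,\qquad n(t)=\beta n(t-1)+g(t),\qquad \Delta(t+1)=\Delta(t)+\eta\,u(n(t)).
\]
As a function of the margins, the loss is $\mathcal L=\sum_jp_j\ell_j$ with $\ell_j=\log(1+\sum_{i\ne j}e^{-\Delta_{ij}})$, and $w_j=1-e^{-\ell_j}$. From $\log(1+x)\le x$ we get, for every vector $v$,
\begin{equation}\label{eq:loss}
\mathcal L(\Delta(t)+v)-\mathcal L(\Delta(t))\le\sum_{i\ne j}\bar g_{ij}(t)(e^{-v_{ij}}-1).
\end{equation}

If $\|U\|_{\op}\le1$, then
\begin{equation}\label{eq:pair}
|\Delta_{ij}(U)|\le\sqrt2,\qquad \Delta_{ij}(U)+\Delta_{ji}(U)=(e_i-e_j)^\top U(e_i-e_j)\le2.
\end{equation}
Hence $\Delta_{ij}(t)-\eta t\le\eta t-\Delta_{ji}(t)\le\Def(t)$, which proves the first claim of Proposition~\ref{prop:speed}. The matrices $U_t$ and $W_t$ have zero column sums. Any such matrix $X$ is recovered from its margins by
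\begin{equation}\label{eq:recover}
X_{jj}=\frac1K\sum_{i\ne j}\Delta_{ij}(X),\qquad X_{ij}=X_{jj}-\Delta_{ij}(X).
\end{equation}
As $U_t$ has rank at most $K-1$, we have $\|U_t-\Pi\|_F^2\le2(K-1-\tr U_t)=\frac2K\sum_{i\ne j}(1-\Delta_{ij}(U_t))$. Summing over $t$ proves \eqref{eq:square}. \qed

\paragraph{Waiting times.}
Let $\tau_t$ be the least $k\in\{0,\dots,t\}$ such that batches $t-k,\dots,t$ together contain every task, with $\tau_t=t+1$ if there is none. It is bounded by the same quantity for a two-sided sequence of batches. A union bound and the ergodic theorem give
\begin{equation}\label{eq:wait}
\mathbb P(\tau_t\ge k)\le K(1-p)^{Bk},\qquad \sum_{t<T}\tau_t^2=O(T)\quad\text{a.s.}
\end{equation}

\subsection{A stability bound without singular values}

\begin{lemma}\label{lem:growth}
Let $\Lambda=12K^{3/2}$. For all $n,n'\ge0$ and all $Y$ with $\|Y\|_{\op}\le1$,
\begin{align}
\sum_{i\ne j}n_{ij}\bigl(u_{ij}(n)-\Delta_{ij}(Y)\bigr)^2&\le\Lambda\sum_{i\ne j}n_{ij}\bigl(u_{ij}(n)-\Delta_{ij}(Y)\bigr),\label{eq:growth}\\
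\langle n-n',u(n)-u(n')\rangle&\le\Lambda\sum_{i\ne j}\frac{(n_{ij}-n'_{ij})^2}{n_{ij}+n'_{ij}},\label{eq:stable}
\end{align}
with the convention $0/0=0$.
\end{lemma}

\begin{proof}
Write $L=L(n)=\sum_a\sigma_ax_ay_a^\top$, where $(x_a)$ and $(y_a)$ are orthonormal bases. Define the quadratic form $\mathcal T(X)=\sum n_{ij}\Delta_{ij}(X)^2$. In this proof, absolute values, squares, and positive and negative parts of vectors are entrywise.

We use two standard facts about Markov generators, the carr\'e du champ identity and Kato's inequality:
\[
\sum_{i:\,i\ne j}n_{ij}(x(j)-x(i))^2=2x(j)(L^\top x)(j)-(L^\top x^2)(j),\qquad L|y|\le|Ly|.
\]
The first follows from $(L^\top x)(j)=\sum_in_{ij}(x(j)-x(i))$. The second is the triangle inequality, since $L$ has nonnegative diagonal and nonpositive off-diagonal entries. Because $\one^\top L=0$,
\[
\|(L|y_b|)_-\|_1=\|(L|y_b|)_+\|_1\le\|Ly_b\|_1\le\sqrt K\sigma_b.
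\]
Using $y_b(j)^2\le|y_b(j)|$ and $L^\top x_a=\sigma_ay_a$, we obtain
\[
\mathcal T(x_ay_b^\top)\le\sum_j|y_b(j)|\sum_{i:\,i\ne j}n_{ij}(x_a(j)-x_a(i))^2\le(\sigma_a+\sigma_b)c_{ab},
\]
where
\[
c_{ab}=2\sum_j|y_b(j)x_a(j)y_a(j)|+\frac{\langle(L|y_b|)_-,x_a^2\rangle}{\sigma_b},
\]
and the last term is read as zero if $\sigma_b=0$. Now $\sum_b|y_b(j)|\le\sqrt K$, $\sum_a|x_a(j)y_a(j)|\le1$ and $\sum_ax_a^2=\one$. Hence $\sum_{a,b}c_{ab}\le3K^{3/2}$. Expand $X$ in the basis $(x_ay_b^\top)$. The triangle inequality for $\sqrt{\mathcal T}$ and Cauchy--Schwarz give
\[
\mathcal T(X)\le3K^{3/2}\sum_{a,b}(\sigma_a+\sigma_b)(x_a^\top Xy_b)^2=3K^{3/2}\sum_a\sigma_a\bigl(\|X^\top x_a\|_2^2+\|Xy_a\|_2^2\bigr).
\]
Take $X=\msgn(L)-Y$. For $\sigma_a>0$, both squared norms are at most $2-2x_a^\top Yy_a$. Thus $\mathcal T(X)\le\Lambda\langle L,X\rangle$, which is \eqref{eq:growth}.

Put $z=u(n)-u(n')$. Apply \eqref{eq:growth} at $n$ with $Y=\msgn L(n')$, then with $n$ and $n'$ exchanged, and add. This gives $\sum(n_{ij}+n'_{ij})z_{ij}^2\le\Lambda\langle n-n',z\rangle$. Cauchy--Schwarz applied to $\langle n-n',z\rangle$ now yields \eqref{eq:stable}.
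\end{proof}

\subsection{A sampling estimate}

\begin{lemma}\label{lem:sample}
Let $Bq\sim\operatorname{Binom}(B,p_j)$, $b\ge0$ and $s>0$. Put $\rho=qs/(b+qs)$, with $\rho=0$ if $q=0$, and $\bar\rho=p_js/(b+p_js)$. Then
\[
\bar\rho\le\Bigl(1+\frac1{Bp_j}\Bigr)\E\rho,\qquad
\E\frac{(q-p_j)^2s^2}{2b+(q+p_j)s}\le\frac{4s}{B}\E\rho.
\]
\end{lemma}

\begin{proof}
Let $q^*$ have the size-biased law of $q$, so $\E q^*\le m:=p_j+1/B$. The function $\varphi(x)=s/(b+xs)$ is convex and decreasing on $x>0$. By Jensen's inequality,
\[
\E\rho=p_j\E\varphi(q^*)\ge p_j\varphi(m)\ge p_j\bar\rho/m.
\]
This is the first claim. Since $q^*$ and $\varphi(q^*)$ have nonpositive covariance, also $\E[q\rho]=p_j\E[q^*\varphi(q^*)]\le m\E\rho$.

Consider the expectation in the second claim. If $Bp_j\ge1$, the bound $\operatorname{Var}q\le p_j/B$ shows that it is at most $s\bar\rho/B\le2s\E\rho/B$. If $Bp_j<1$, the bound $(q-p_j)^2\le q^2+p_j^2$ shows that it is at most $s(\E[q\rho]+p_j\bar\rho)\le2sm\E\rho\le4s\E\rho/B$.
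\end{proof}

\section{Two-Task Dynamics: Proof of Theorem~\ref{thm:two}}\label{app:two}

Write $\Delta_1=\Delta_{21}$, $\Delta_2=\Delta_{12}$, $n_1=n_{21}$, $n_2=n_{12}$ and $D=\Delta_1-\Delta_2$, so that $\Gap=|D|$. As in \citet{clwl}, the matrix $L(n)=(1,-1)^\top(n_1,-n_2)$ has rank one, and
\begin{equation}\label{eq:two}
\Delta_j(t+1)-\Delta_j(t)=\sqrt2\,\eta\,\frac{n_j(t)}{\sqrt{n_1(t)^2+n_2(t)^2}}.
\end{equation}
The margins are nonnegative and nondecreasing, so $\frac12e^{-\Delta_j}\le w_j\le e^{-\Delta_j}$. In one step their sum grows by at most $2\eta$, and $D$ moves by at most $\sqrt2\eta$. Constants in this appendix may depend on all parameters except time.

\subsection{The critical batch}

Here $\beta=0$ and $p_1^B=1/2$. If $B=1$, then $D$ is a simple symmetric random walk with step $\sqrt2\eta$, and the claim is classical. Let $B\ge2$, so that $p_2^B<1/2$.

Set $\xi_t=\sqrt2\eta$ if $q_1(t)=1$ and $\xi_t=-\sqrt2\eta$ otherwise. Always $D(t+1)-D(t)\ge\xi_t$. If $D(t)\ge0$ and $q_2(t)>0$, then $n_1/n_2\le2Be^{-D(t)}$. So \eqref{eq:two} gives $D(t+1)-D(t)\le\xi_t+Ce^{-D(t)}$ whenever $D(t)\ge0$.

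Let $Z(t)=\max_{0\le s\le t}\sum_{s\le k<t}\xi_k$. Summing the upper bound from the last time $s\le t$ with $D(s)\le\log t$ gives
\[
D(t)\le Z(t)+\log t+C.
\]
Exchanging the tasks gives $-D(t)\le Z'(t)+\log t+C$, where $Z'$ is built from bounded independent steps with negative mean. The variables $Z'(t)$ have uniform exponential tails, so $Z'(t)=O(\log t)$ almost surely. The lower bound on the increments then gives
\[
D(t)\ge Z(t)+\min_{s\le t}D(s)\ge Z(t)-O(\log t).
\]
Thus $D(t)=Z(t)+O(\log t)$ almost surely. The strong law gives $Z(t)/t\to0$. Also $Z(t)$ has the law of the running maximum of a symmetric walk with step $\sqrt2\eta$, so $Z(t)/\sqrt t\Rightarrow\sqrt2\eta|\mathcal N(0,1)|$. \qed

\subsection{Short memory}

Let $\nu=\lambda-\eta\in(0,\infty)$. Choose $\alpha\in(0,1)$ and $c\in(0,\eta/2]$ with $\sqrt2\eta\alpha+c\le\nu$. Define
\[
Y(t)=\max_{0\le s\le t}\{|D(s)|-c(t-s)\},\qquad\text{so that}\qquad Y(t+1)=\max\{Y(t)-c,|D(t+1)|\}.
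\]
We claim that, for a large constant $C_0$,
\begin{equation}\label{eq:claim}
Y(t)\ge C_0(1+\tau_t)\quad\Longrightarrow\quad Y(t+1)=Y(t)-c.
\end{equation}
Since $Y(t)\le\sqrt2\eta t$, the hypothesis forces $\tau_t\le t$. If $|D(t)|<(1-\alpha)Y(t)$, the claim follows from the bound on the increments of $D$. Otherwise assume $D(t)\ge(1-\alpha)Y(t)$; the other sign is symmetric.

For $0\le k\le t$, the sum $D(t)+D(t-k)$ is at least $2D(t)-\sqrt2\eta k$. It is also at least $D(t)-Y(t)-ck$. Averaging these with weights $\alpha$ and $1-\alpha$ gives
\[
D(t)+D(t-k)\ge\alpha(1-\alpha)Y(t)-\nu k.
\]
The bound on the growth of $\Delta_1+\Delta_2$ gives $\Delta_1(t-k)\ge\Delta_2(t)-\eta k+\frac12(D(t)+D(t-k))$. Therefore
\[
n_1(t)\le\sum_{k=0}^t\beta^ke^{-\Delta_1(t-k)}\le\frac{e^{-\Delta_2(t)-\alpha(1-\alpha)Y(t)/2}}{1-e^{-\nu/2}},\qquad
n_2(t)\ge\frac{\beta^{\tau_t}e^{-\Delta_2(t)}}{2B}.
\]
For large $C_0$ this implies $n_1(t)\le n_2(t)/2$. By \eqref{eq:two}, $D$ then decreases by at least $\eta/2\ge c$ and remains positive. This proves \eqref{eq:claim}.

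Consequently $Y(t+1)\le\max\{Y(t)-c,\,C_1(1+\tau_t)\}$ with $C_1=C_0+\sqrt2\eta$. Iterating from $Y(0)=0$ gives
\[
e^{aY(t)}\le1+\sum_{s<t}e^{-ac(t-1-s)}e^{aC_1(1+\tau_s)}.
\]
By \eqref{eq:wait}, the right side has uniformly bounded expectation for small $a>0$. Since $\Gap\le Y$, the moment bound follows. Borel--Cantelli gives $\Gap(t)=O(\log t)$. \qed

\section{Momentum-Free Dynamics: Proof of Theorem~\ref{thm:free}}\label{app:free}

In this appendix, $C$ and all $O(\cdot)$ constants depend only on $K$. Put $\zeta=1/(Bp)$. At time $t$ let $\hat g=\bar g/|\bar g|$, $u=u(g)$ and $\bar u=u(\bar g)$. By \eqref{eq:dual}, the bounded variables
\[
F_t=\langle\hat g,\bar u-u\rangle,\qquad \Phi_t=\langle\hat g,\bar u\rangle-1
\]
are nonnegative. The first measures the progress lost to sampling.

\subsection{The upper bound}

Applying \eqref{eq:growth} at $\hat g$, with $Y=U_t$ and with $Y=I$, gives $\sum\hat g_{ij}(u_{ij}-1)^2\le2\Lambda(F_t+\Phi_t)$. Use $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $2\eta\Lambda\le1$. The terms containing $\Phi_t$ have a nonpositive sum, so
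\begin{equation}\label{eq:onestep}
\sum_{i\ne j}\hat g_{ij}e^{-\eta u_{ij}}\le e^{-\eta}\bigl(1+\eta(1+2\eta\Lambda)F_t\bigr).
\end{equation}
By \eqref{eq:dual} and \eqref{eq:stable},
\[
|\bar g|F_t\le\langle g-\bar g,u-\bar u\rangle\le\Lambda\sum_{i\ne j}\frac{(g_{ij}-\bar g_{ij})^2}{\bar g_{ij}},\qquad\text{hence}\qquad \E_tF_t\le\Lambda\zeta.
\]
If $\Lambda\zeta>1/4$, part~(i) follows from $\Def(t)\le(1+\sqrt2)\eta t$. Assume $\Lambda\zeta\le1/4$. By \eqref{eq:loss} and \eqref{eq:onestep}, the loss decreases in conditional mean by at least $(1-e^{-\eta}(1+\eta/2))|\bar g(t)|$. Hence $\sum_t\E|\bar g(t)|<\infty$, and $S_{jj}(t)\to1$ almost surely for every $j$.

Let $J_t=\sum_{i\ne j}p_je^{-\Delta_{ij}(t)}$. Since $\bar g_{ij}=p_je^{-\Delta_{ij}}S_{jj}$, the ratio $J_{t+1}/J_t$ equals $1+o(1)$ times the left side of \eqref{eq:onestep}. Take logarithms, sum, and use $\log J_T\ge\log p-\min\Delta_{ij}(T)$. With the martingale strong law, this gives
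\begin{equation}\label{eq:def}
\Def(T)\le\eta(1+2\eta\Lambda)\sum_{t<T}\E_tF_t+o(T)\le2\eta\Lambda\zeta T+o(T)\qquad\text{a.s.}
\end{equation}
This proves part~(i). \qed

\subsection{A uniform expansion of the update}

Fix a state and let $G=L(\hat g)$. All $\hat g_{ij}$ are positive, so $G$ has rank $K-1$ by Perron--Frobenius. Write $G=\bar UH$ with $\bar U=\msgn G$ and $H=(G^\top G)^{1/2}$. Let $x_0,\dots,x_{K-1}$ be an orthonormal eigenbasis of $H$, with eigenvalues $\sigma_a$ and $\sigma_0=0$. Put $\phi_{ab}=(\sigma_a-\sigma_b)/(\sigma_a+\sigma_b)$, with $\phi_{00}=0$. For symmetric $E$ define the skew-symmetric matrix
\[
\Omega(E)=\sum_{a,b}\phi_{ab}(x_a^\top Ex_b)x_ax_b^\top,\qquad \|\Omega(E)\|_F\le\|E\|_F.
\]

\begin{lemma}\label{lem:expand}
If $\|E\|_F$ is below a constant depending only on $K$, then $\msgn(G(I+E))=\bar Ue^Z$ for a skew-symmetric $Z=\Omega(E)+O(\|E\|_F^2)$.
\end{lemma}

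\begin{proof}
Work in the basis $(x_a)$. For skew-symmetric $Z$ let $Y=(I+E)e^{-Z}-I$. The matrix $HY$ is symmetric exactly when
\[
(Y_{ab}-Y_{ba})+\phi_{ab}(Y_{ab}+Y_{ba})=0\qquad\text{for all }a,b.
\]
This equation has the form $Z=\Omega(E)+\mathcal R(E,Z)$ with $\mathcal R$ skew-symmetric. Since $|\phi_{ab}|\le1$, on the ball $\|Z\|_F\le2\|E\|_F$ the remainder is $O(\|E\|_F^2)$ and has Lipschitz constant $O(\|E\|_F)$ in $Z$. The contraction principle gives a solution, and $\|Y\|_{\op}<1$ for small $E$.

For $0\le s\le1$, the matrix $H(I+sY)$ is symmetric and has the same range as $H$. Its inertia is therefore constant in $s$, so $H(I+Y)$ is positive semidefinite. The identity $G(I+E)=\bar U\,H(I+Y)\,e^Z$ now identifies the polar factor.
\end{proof}

\subsection{One direction is slowed more than the loss}

Let $d=\Pi e_K/\|\Pi e_K\|_2$, $\Omega_*=\Omega(e_Ke_K^\top)$ and $\omega=\|\bar U-\Pi\|_F$.

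\begin{lemma}\label{lem:strict}
For $K\ge3$,
\[
\|\Omega_*\bar U^\top d\|_2^2-\tr(H\Omega_*^\top\Omega_*)\ge\frac1{36K^3}-C\omega.
\]
\end{lemma}

\begin{proof}
Put $\xi_a=x_a^\top e_K$, $m_a=\xi_a^2$, $h=\Omega_*e_K$ and $A=\tr(H\Omega_*^\top\Omega_*)=\sum_a\sigma_a\|\Omega_*x_a\|_2^2$. Note that $\sum_am_a=1$ and $h_K=0$.

\emph{Step 1: $\|\Omega_*x_a\|_2\le\|h\|_2$ for every $a$.}
Let $\Sigma_{abc}=\phi_{ab}\phi_{ac}+\phi_{ba}\phi_{bc}+\phi_{ca}\phi_{cb}$. Order the three eigenvalues. Let $s\ge s'$ be the values of $|\phi|$ for the two consecutive pairs, and let $z$ be its value for the extreme pair. Then $z=(s+s')/(1+ss')\in[s,s+s']$ and $\Sigma_{abc}=sz+s'z-ss'$. Hence
\[
\Sigma_{abc}-\tfrac12(z^2+s^2)=(z-s)\bigl(s'-\tfrac12(z-s)\bigr)\ge0.
\]
So $\Sigma_{abc}\ge\frac12(\phi_{ab}^2+\phi_{ac}^2)$ for every triple, and $\Sigma_{aab}=\phi_{ab}^2$. By symmetrization, $\|h\|_2^2=\frac13\sum m_am_bm_c\Sigma_{abc}$. Fix $a$ and keep only the triples that contain it exactly once or exactly twice. This gives
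\[
\|h\|_2^2\ge\bigl(m_a(1-m_a)+m_a^2\bigr)\sum_bm_b\phi_{ab}^2=\|\Omega_*x_a\|_2^2.
\]

\emph{Step 2: the two norms.}
From $\bar Ux_0=0$ we get $\|\Pi x_0\|_2\le\omega$. After a choice of sign, $x_0=\one/\sqrt K+O(\omega)$. Since $\phi_{a0}=1$ for $a\ne0$, we have $\Omega_*x_0=\xi_0(e_K-\xi_0x_0)$. Thus $\Omega_*\one=\Pi e_K+O(\omega)$, and skew-symmetry gives $\one^\top h=-(K-1)/K+O(\omega)$.

Put $y=h+(\one-e_K)/K$. Then $y_K=0$, $\one^\top y=O(\omega)$ and $\Omega_*\Pi e_K=y-\frac{K-1}{K^2}\one+O(\omega)$. Using $\bar U^\top d=d+O(\omega)$, we find
\begin{align*}
\|h\|_2^2&=\frac{K-1}{K^2}+\|y\|_2^2+O(\omega),\\
\|\Omega_*\bar U^\top d\|_2^2&=\frac{K-1}{K^2}+\frac K{K-1}\|y\|_2^2+O(\omega).
\end{align*}

\emph{Step 3: two bounds on $A$.}
Since $H=\bar U^\top G$ and $\Pi G=G$, we have $H=G+O(\omega)$. In particular $\tr H=1+O(\omega)$, and Step~1 gives $A\le\|h\|_2^2+O(\omega)$.

Next, symmetrizing in $a,b$ shows that
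\[
A=\sum_{a,b}m_am_b\sigma_a\phi_{ab}^2=\sum_{a,b}m_am_b\sigma_a\phi_{ab}=\langle He_K,h\rangle=\sum_{i<K}\hat g_{iK}\Bigl(\frac1K-y_i\Bigr)+O(\omega).
\]
The matrix $G$ is symmetric up to $O(\omega)$ and $|\hat g|=1$, so $\sum_{i<K}\hat g_{iK}\le\frac12+O(\omega)$. Hence $A\le\frac1{2K}+\frac12\|y\|_2+O(\omega)$.

Up to $O(\omega)$, the difference in the lemma is therefore at least
\[
\max\Bigl\{\frac{\|y\|_2^2}{K-1},\ \frac{K-2}{2K^2}-\frac{\|y\|_2}2\Bigr\}.
\]
If $\|y\|_2\ge1/(6K)$, the first term is at least $1/(36K^3)$. Otherwise the second is at least $1/(12K)$, because $K\ge3$.
\end{proof}

\subsection{The lower bound}

Let $\chi=p_K/p_{K-1}$. By hypothesis $\eta,\zeta,\chi\le c_K$, and we take $c_K$ small enough for \eqref{eq:def} to apply. The update is $U_t=\msgn(G(I+E))$ with $E=\diag(q_j/p_j-1)$. Binomial moments give $\E_tE=0$ and $\E_t\|E\|_F^4\le C\zeta^2$. By Lemma~\ref{lem:expand},
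\begin{align*}
U_t&=\bar U(I+\Omega(E))+O(\|E\|_F^2),\\
F_t=\langle G,\bar U-U_t\rangle&=\tfrac12\tr\bigl(H\Omega(E)^\top\Omega(E)\bigr)+O(\|E\|_F^3).
\end{align*}
The second line uses $F_t=\tr H(I-e^Z)$ and $\tr(HZ)=0$. Both estimates hold trivially when $\|E\|_F$ exceeds the constant of the lemma, so they hold for every batch.

Since $\|U_t^\top d\|_2\le1$, we have $1-d^\top U_td\ge\frac12\|U_t^\top d-d\|_2^2$. A second moment is at least the variance, so
\[
\E_t[1-d^\top U_td]\ge\tfrac12\E_t\|\Omega(E)\bar U^\top d\|_2^2-C\zeta^{3/2}.
\]
Split $E=E_{KK}e_Ke_K^\top+E'$. Then $\E_tE_{KK}^2=(1-p_K)\zeta$, $p_K\le\chi$ and $\E_t\|E'\|_F^2\le K\chi\zeta$. The expectation of each of the two quadratic forms in $E$ is thus $\zeta$ times its value at $e_Ke_K^\top$, up to $O(\zeta\sqrt\chi)$. Lemma~\ref{lem:strict} gives
\begin{equation}\label{eq:drift}
\E_t[1-d^\top U_td]-(1+2\eta\Lambda)\E_tF_t\ge\zeta\Bigl(\frac1{72K^3}-C(\omega_t+\sqrt\zeta+\sqrt\chi+\eta)\Bigr),
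\end{equation}
where $\omega_t$ is the value of $\omega$ at time $t$.

The expansion of $U_t$ also gives $\omega_t\le\E_t\|U_t-\Pi\|_F+C\sqrt\zeta$. By \eqref{eq:square}, \eqref{eq:def}, Cauchy--Schwarz and the martingale strong law, $\limsup_TT^{-1}\sum_{t<T}\omega_t\le C\sqrt\zeta$ almost surely. Now sum \eqref{eq:drift} and use the first inequality of \eqref{eq:def}. For small $c_K$, almost surely,
\[
\min_{i\ne j}\Delta_{ij}(T)-d^\top W_Td=\eta\sum_{t<T}(1-d^\top U_td)-\Def(T)\ge\frac{\eta\zeta T}{100K^3}-o(T).
\]
Finally, let $X=W_T-\min\Delta_{ij}(T)\,\Pi$. Its margins lie in $[0,\Gap(T)]$, so by \eqref{eq:recover} its entries are at most $\Gap(T)$ in absolute value. The left side above equals $-d^\top Xd\le K\Gap(T)$. This proves part~(ii). \qed

\section{Momentum Dynamics: Proof of Theorem~\ref{thm:main}}\label{app:main}

Constants $C$ may now depend on all parameters except time. Assume $\beta>0$ until the last subsection. Put
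\[
r=\min\{1,Bp\},\qquad \varepsilon=\frac{\eta}{2\eta_0}\le\frac12,\qquad \mu=\min\{\lambda,\eta\},\qquad \kappa=\frac{\mu+\eta}2.
\]

\subsection{An energy in a moving frame}

Define
\[
\Psi(n)=\eta\|L(n)\|_*-\kappa|n|,\qquad v(n)=\eta\,u(n)-\kappa\one.
\]
By \eqref{eq:dual}, $\Psi(n)=\langle n,v(n)\rangle\ge\langle n,v(n')\rangle$ and $\Psi(n)\ge(\eta-\kappa)|n|\ge0$. By \eqref{eq:pair}, $v_{ij}\le\eta$ and $v_{ij}^2\le6\eta^2$. Inequality \eqref{eq:growth} with $Y=I$ gives
\begin{equation}\label{eq:kinetic}
\sum_{i\ne j}n_{ij}v_{ij}(n)^2\le2\eta^2\Lambda(\|L(n)\|_*-|n|)+2(\eta-\kappa)^2|n|\le2\eta\Lambda\Psi(n).
\end{equation}
We follow $f(\mathcal E_t)$, where
\[
\mathcal E_t=\mathcal L(\Delta(t))+\Psi(\beta n(t-1)),\qquad f(x)=\log x+2x/p.
\]
The linear term in $f$ handles states with large loss. Since $\ell_j\le\mathcal E_t/p$, $w_j\le\min\{1,\ell_j\}$ and $e^{-\Delta_{ij}}\le\ell_je^{\ell_j}$, we have
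\begin{equation}\label{eq:compare}
|\bar g(t)|\le\mathcal L(\Delta(t)),\quad |g(t)|\le\frac{\mathcal E_t}p,\quad f'(\mathcal E_t)w_j(t)\le\frac3p,\quad -\Delta_{ij}(t)\le f(\mathcal E_t)-\log p.
\end{equation}
At time $t$ abbreviate $b=\beta n(t-1)$, $n=b+g$ and $v=v(n)$, and set
\[
V_t=\sum_{i\ne j}\bar g_{ij}v_{ij}^2,\qquad X_t=f'(\mathcal E_t)\langle g-\bar g,v\rangle+\frac{V_t}{\mathcal E_t}.
\]

\begin{lemma}\label{lem:energy}
On every trajectory, $f(\mathcal E_{t+1})\le f(\mathcal E_t)-\mu+X_t$.
\end{lemma}

\begin{proof}
The margins move by $v+\kappa\one$, and we treat the two parts in turn. Let $\widetilde{\mathcal E}=\mathcal L(\Delta(t)+v)+\Psi(n)$. By \eqref{eq:loss}, the move by $v$ changes the loss by at most $-\langle\bar g,v\rangle+V_t$. Also $\Psi(n)=\langle b+g,v\rangle\le\Psi(b)+\langle g,v\rangle$. Since $f$ is increasing and concave,
\begin{equation}\label{eq:half}
f(\widetilde{\mathcal E})\le f(\mathcal E_t)+X_t+\frac2pV_t\le f(\mathcal E_t)+X_t+\frac{12\eta^2}p|\bar g|.
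\end{equation}

For $0\le s\le\kappa$ let $l(s)=\mathcal L(\Delta(t)+v+s\one)$ and $h(s)=l(s)+e^{-\mu s/\kappa}\Psi(n)$. Then $h(0)=\widetilde{\mathcal E}$, and $h(\kappa)\ge\mathcal E_{t+1}$ because $\beta\le e^{-\mu}$. Along this path $-l'=\sum_jp_j(1-e^{-\ell_j})$, and we bound it in two ways.

First, $1-e^{-x}\ge x/(1+x)$ and $\ell_j\le h/p$ give $-l'\ge l/(1+h/p)$. Hence
\[
-\Bigl(\frac1h+\frac1p\Bigr)h'\ge\frac{l+(\mu/\kappa)(h-l)}h\ge\frac\mu\kappa.
\]
Second, no margin exceeds its value at time $t$ by more than $\sqrt2\eta$, so $-h'\ge-l'\ge e^{-\sqrt2\eta}|\bar g|\ge|\bar g|/2$. Add $1/p$ times this inequality to the previous one and integrate. As $\kappa\ge\eta/2$,
\[
f(\mathcal E_{t+1})\le f(\widetilde{\mathcal E})-\mu-\frac{\eta}{4p}|\bar g|.
\]
Since $\eta\le1/48$, the last term absorbs the last term of \eqref{eq:half}.
\end{proof}

\subsection{Charging the errors to buffer renewal}

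Let $\rho_{ij}(t)=g_{ij}(t)/n_{ij}(t)\in[0,1]$, with $0/0=0$, and let $R_t=\sum_{i\ne j}\rho_{ij}(t)$.

\begin{lemma}\label{lem:error}
We have $|X_t|\le C$, $\ \E_tX_t\le\dfrac{\varepsilon}{2K^2}\E_tR_t$, and $\E_tX_t^2\le C\,\E_tR_t$.
\end{lemma}

\begin{proof}
Both $|g|$ and $|\bar g|$ are at most $\max_jw_j$, so boundedness follows from \eqref{eq:compare}.

The vector $v(b+\bar g)$ is determined before batch $t$. Subtracting it and applying \eqref{eq:stable} and Lemma~\ref{lem:sample} gives
\[
\E_t\langle g-\bar g,v\rangle\le\eta\Lambda\sum_{i\ne j}\E_t\frac{(g_{ij}-\bar g_{ij})^2}{2b_{ij}+g_{ij}+\bar g_{ij}}\le\frac{4\eta\Lambda}B\sum_{i\ne j}S_{ij}\E_t\rho_{ij}.
\]
As $f'(\mathcal E_t)S_{ij}\le3/p$, the first term of $X_t$ has conditional mean at most $(12\eta\Lambda/r)\E_tR_t$.

Let $\bar\rho=\max_{i\ne j}\bar g_{ij}/(b_{ij}+\bar g_{ij})$. Lemma~\ref{lem:sample} gives $\bar\rho\le(2/r)\E_tR_t$. Using $b\le n$, \eqref{eq:kinetic} and $\Psi(n)\le\Psi(b)+\eta|g|$, we get
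\[
V_t\le\bar\rho\sum_{i\ne j}(n_{ij}+\bar g_{ij})v_{ij}^2\le\bar\rho\bigl(2\eta\Lambda(\Psi(b)+\eta|g|)+6\eta^2|\bar g|\bigr).
\]
Since $\eta+3\eta/\Lambda\le1$, it follows that
\begin{equation}\label{eq:V}
\E_tV_t\le\frac{4\eta\Lambda}r\bigl(\Psi(b)+|\bar g|\bigr)\E_tR_t.
\end{equation}
Now $\Psi(b)+|\bar g|\le\mathcal E_t$. Thus $\E_tX_t\le(16\eta\Lambda/r)\E_tR_t$, and $16\eta\Lambda/r=\varepsilon/(2K^2)$.

Finally, $|g_{ij}-\bar g_{ij}|\le\bar g_{ij}/p$ gives $\langle g-\bar g,v\rangle^2\le|\bar g|V_t/p^2$. Together with \eqref{eq:compare} and $V_t\le\mathcal E_t$, this yields $X_t^2\le Cf'(\mathcal E_t)V_t$. Since $|b|\le1/(1-\beta)$, we have $\Psi(b)+|\bar g|\le\min\{\mathcal E_t,C\}$. So $f'(\mathcal E_t)(\Psi(b)+|\bar g|)\le C$, and \eqref{eq:V} gives the last claim.
\end{proof}

\begin{lemma}\label{lem:master}
Let $N_T=1+\sum_{t<T}\beta^{-t}|g(t)|$. There is a random variable $\Xi_1\ge0$ with a finite exponential moment such that, almost surely,
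\begin{equation}\label{eq:master}
f(\mathcal E_T)\le-\mu T+\varepsilon\log N_T+\Xi_1\qquad\text{for all }T\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_t=X_t-\varepsilon R_t/K^2$. By Lemma~\ref{lem:error} and $R_t\le K^2$, these variables are bounded, $\E_tY_t\le-\varepsilon\E_tR_t/(2K^2)$ and $\E_tY_t^2\le C\E_tR_t$. For a small constant $a>0$,
\[
\E_te^{aY_t}\le1+a\E_tY_t+a^2\E_tY_t^2\le1.
\]
Ville's maximal inequality for nonnegative supermartingales shows that $\Xi_0=\sup_{T\ge0}\sum_{t<T}Y_t$ satisfies $\mathbb P(\Xi_0>x)\le e^{-ax}$.

It remains to sum $R_t$. Fix $i\ne j$ and let $s$ be the first time at which task $j$ appears. Before time $s$, we have $\rho_{ij}=0$, and column $j$ of both $M_t$ and $U_t$ vanishes. Hence $S_{ij}(s)=1/K$ and $n_{ij}(s)\ge1/(BK)$. For $t>s$,
\[
\rho_{ij}(t)=1-\frac{\beta n_{ij}(t-1)}{n_{ij}(t)}\le\log\frac{\beta^{-t}n_{ij}(t)}{\beta^{-(t-1)}n_{ij}(t-1)}.
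\]
The sum telescopes, and $\beta^{-(T-1)}|n(T-1)|=N_T-1$. Therefore $\sum_{t<T}\rho_{ij}(t)\le1+\log(BKN_T)$. Summing Lemma~\ref{lem:energy} over $t$ gives \eqref{eq:master} with $\Xi_1=\Xi_0+C$.
\end{proof}

\subsection{Matched and shorter memory: upper bounds}

Let $\lambda\ge\eta$, so that $\mu=\eta$. By \eqref{eq:compare} and \eqref{eq:master}, $\beta^{-t}|g(t)|\le p^{-1}e^{\Xi_1+(\lambda-\eta)t}N_t^\varepsilon$. Since $N_t$ is nondecreasing, for $T\ge1$,
\[
N_T\le\frac{2T}pe^{\Xi_1+(\lambda-\eta)T}N_T^{\varepsilon}.
\]
As $\varepsilon\le1/2$, this gives $\log N_T\le2\bigl(\log(2T/p)+\Xi_1+(\lambda-\eta)T\bigr)$. Substitute this into \eqref{eq:master} and use the last inequality of \eqref{eq:compare}:
\[
\Def(T)\le\frac\eta{\eta_0}\bigl((\lambda-\eta)T+\log T\bigr)+2\Xi_1+C.
\]
With Proposition~\ref{prop:speed}, this proves part~(i) and the upper bound in part~(iii). For $\beta=0$ that upper bound is vacuous. \qed

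\subsection{Longer memory: a frozen, unbalanced direction}

Let $\lambda<\eta$, so that $\mu=\lambda$ and $\kappa<\eta$. Then $\mathcal E_T\ge(\eta-\kappa)\beta^T(N_T-1)$, and \eqref{eq:master} gives
\[
(\eta-\kappa)(N_T-1)\le e^{\Xi_1}N_T^{1/2}.
\]
So $N_T$ is almost surely bounded. The coordinatewise nondecreasing vectors $A(t)=\beta^{-t}n(t)$ therefore converge to a finite limit $A(\infty)$. All its coordinates are positive, because every task eventually appears.

On the positive orthant $L(\cdot)$ has constant rank $K-1$, so $\msgn L(\cdot)$ is smooth there. Thus $U_t\to U_\infty=\msgn L(A(\infty))$. By \eqref{eq:compare} and \eqref{eq:master}, $\Delta_{ij}(U_\infty)\ge\lambda/\eta$ for all $i\ne j$.

If these rates are all equal, then \eqref{eq:recover} and $\|U_\infty\|_{\op}=1$ force $U_\infty=\Pi$. If they are all at least one, \eqref{eq:pair} forces the same conclusion. It remains to show that $\mathbb P(U_\infty=\Pi)=0$.

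Put $\theta=\beta e^\eta>1$, $c_{ij}(t)=e^{\eta t}S_{ij}(t)$ and $y_t=\theta^t\bigl(A_{12}(t-1)-A_{21}(t-1)\bigr)$. Since $A_{ij}(t)-A_{ij}(t-1)=\theta^{-t}q_j(t)c_{ij}(t)$,
\begin{equation}\label{eq:y}
y_{t+1}=\theta\bigl(y_t+q_2(t)c_{12}(t)-q_1(t)c_{21}(t)\bigr).
\end{equation}

Suppose $U_\infty=\Pi$. Then $\Delta_{ij}(t)=\eta t+o(t)$, so $A(t)$ converges exponentially fast, and by smoothness so does $U_t$. Hence $\Delta_{ij}(t)-\eta t$ converges, and $c_{ij}(t)\to c_{ij}\in(0,\infty)$. Moreover, $L=L(A(\infty))$ satisfies $L=\Pi L=U_\infty^\top L=(L^\top L)^{1/2}$, so it is symmetric. Thus $A_{12}(\infty)=A_{21}(\infty)$, and
\[
y_t=\sum_{k\ge0}\theta^{-k}\bigl(q_1(t+k)c_{21}(t+k)-q_2(t+k)c_{12}(t+k)\bigr)
\]
is bounded in $t$.

On the other hand, fix $k\ge1$. Consider the event that batches $t,\dots,t+k-1$ contain only task~2 if $y_t\ge0$, and only task~1 if $y_t<0$. Its conditional probability at time $t$ is at least $p^{Bk}$. By the conditional Borel--Cantelli lemma on disjoint blocks, it occurs infinitely often almost surely. On this event, \eqref{eq:y} gives $|y_{t+k}|\ge\theta^k\min\{c_{12}(t),c_{21}(t)\}$. Since $k$ is arbitrary, $y_t$ is almost surely unbounded on $\{U_\infty=\Pi\}$. That event is therefore null, which proves part~(ii). \qed

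\subsection{Shorter memory: a positive deficit}

Let $0\le\beta<e^{-\eta}$. Put $\delta_t=\|U_t-\Pi\|_F$, $w(t)=\max_jw_j(t)$ and, for $t\ge1$,
\[
z_t=\frac{w(t)}{\beta|n(t-1)|+w(t)}.
\]
For $L=L(n(t))$ we have $L\one=(LL^\top)^{1/2}(U_t-\Pi)\one$ and $\|L\|_{\op}\le\sqrt2|n(t)|$. Hence $\|L\one\|_2\le\sqrt{2K}\,|n(t)|\,\delta_t$.

With conditional probability at least $p^B$, batch $t$ contains only a task $j$ that attains $w(t)$. In that case $|n(t)|=\beta|n(t-1)|+w(t)$, and coordinate $j$ of $L(n(t))\one-\beta L(n(t-1))\one$ equals $w(t)$. This gives $z_t\le\sqrt{2K}(\delta_t+\delta_{t-1})$ on that event. As $z_t$ is determined before batch $t$,
\[
z_t\le\sqrt{2K}\,p^{-B}\,\E_t(\delta_t+\delta_{t-1}).
\]

Fix a trajectory on which the martingale strong law for $\delta_t$ and the second part of \eqref{eq:wait} hold. Suppose that $\Def(T)=o(T)$ along some sequence of times $T\to\infty$. By \eqref{eq:square}, $\sum_{1\le t<T}z_t=o(T)$ along this sequence. For $\beta=0$ this is impossible, since $z_t=1$.

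For $\beta>0$ put $x_t=w(t)/(\beta|n(t-1)|)$, so that $z_t=x_t/(1+x_t)$. We claim that
\[
\log(1+x_t)\le C(1+\tau_{t-1}).
\]
Indeed, each $w_j$ changes by a factor of at most $e^{\sqrt2\eta}$ per step. If the task attaining $w(t)$ appeared at time $t-1-k$, then $|n(t-1)|\ge\beta^ke^{-\sqrt2\eta(k+1)}w(t)/B$. If it has not yet appeared, then $\tau_{t-1}=t$ and $|n(t-1)|\ge\beta^{t-1}/2$. The claim follows in both cases.

Now $\log(1+x_t)\le z_t\bigl(1+\log(1+x_t)\bigr)\le Cz_t(1+\tau_{t-1})$. Cauchy--Schwarz, $z_t\le1$ and \eqref{eq:wait} give $\sum_{1\le t<T}\log(1+x_t)=o(T)$ along the sequence. Since $|n(t)|\le\beta|n(t-1)|(1+x_t)$, it follows that
\[
|n(T-1)|\le e^{-\lambda T+o(T)}.
\]
But by Proposition~\ref{prop:speed}, all margins at time $T-1$ are $\eta T+o(T)$ along the sequence. Therefore $|n(T-1)|\ge\min_jw_j(T-1)\ge e^{-\eta T-o(T)}$. This contradicts $\lambda>\eta$. Hence $\liminf_t\Def(t)/t>0$ almost surely, which completes part~(iii). \qed

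\end{document}
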